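# Sparse Full-Span Log-Linear Models Can Be Learned Regardless of Interaction Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The full-span log-linear (FSLL) model of Takabatake and Akaho has one parameter for each nonempty subset of $n$ binary variables, and it is learned by selecting a few of them. Existing guarantees for recovering interactions require a sample size exponential in their order, which in this model can be $n$. We remove this exponential dependence. Suppose that each variable takes part in at most $k$ interactions, whose magnitudes are at least $\alpha$ and sum to at most $\lambda$. We show that the sample size needed to identify all interactions is $k^{\Theta(\lambda)}n/\alpha^2$ (for $\lambda\ge2$ and $\alpha\le1/(2k)$). An algorithm whose time is nearly linear in the number of states $|X|=2^n$ identifies them from $k^{O(\lambda)}n/\alpha^4$ samples. Furthermore, a table of size $|X|$ is unnecessary. For fixed $\lambda$ and polynomially bounded $k$ and $1/\alpha$, polynomially many samples and time $|X|^{\epsilon}$ suffice for every $\epsilon>0$. With more samples the time falls to $2^{O(n/\log n)}$, which is the best bound known even for a single interaction. The main tool is a lower bound on the sparse eigenvalues of the Fisher information matrix. It holds at every temperature and depends on neither the order nor $n$.

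## 1 Introduction

This paper has two aims:

- To determine how many samples are needed to identify a sparse log-linear model with interactions of unrestricted order,
- To identify such a model in much less time than it takes to list its states.

Let $X=\{0,1\}^n$. The FSLL model (Takabatake and Akaho, 2022) is

$$
p_\theta(x)=Z(\theta)^{-1}e^{l_\theta(x)},\qquad l_\theta(x)=\sum_{y\in X}\theta_y\Phi_y(x),\qquad \Phi_y(x)=(-1)^{\sum_i x_iy_i},\tag{1}
$$

with $\theta_0=0$. We call an index $y$ with $\theta_y\ne0$ an *interaction*, and the number of ones in $y$ its *order*. The same family is studied in statistical physics under the name of spin models (see De Clercq et al., 2026).

Takabatake and Akaho select interactions greedily, using a Walsh–Hadamard transform to score all candidates at once. In their experiments, this worked with far fewer samples than states. Their convergence theorem, however, concerns the limit of infinitely many samples and requires every state to have been observed. They also point out that the transform restricts the method to about 25 binary variables.

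Finite-sample guarantees are available when the order is at most $\ell$. They are stated in terms of the *width* $\lambda=\max_i\sum_{y:y_i=1}|\theta_y|$ or a similar quantity. Klivans and Meka (2017) recover the dependency graph with a sample size proportional to $e^{O(\lambda\ell)}\log n$, and all parameters with a sample size proportional to $n^{O(\ell)}$. The bounds of Hamilton et al. (2017), Vuffray et al. (2020) and Zhang et al. (2020) also grow at least exponentially in $\ell$. The results on graph recovery need lower bounds only on the maximal interactions, which is less than we assume below. For $\ell=n$, however, all of these bounds are exponential in $n$. Later work treats random couplings (Chandrasekaran and Klivans, 2024) and observed dynamics (Gaitonde et al., 2024), again for bounded order.

In these analyses, the factor $e^{O(\lambda\ell)}$ arises because a constant factor is lost for each variable of an interaction. We show that for sparse models $\ell$ can be replaced by $\log k$, where $k$ is the number of interactions per variable, and that this is optimal up to the constant in the exponent. To our knowledge, this is the first polynomial sample bound for recovering interactions of unrestricted order from independent samples without an incoherence or high-temperature assumption.

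Section 2 gives the key inequality and the learning algorithm. Section 3 determines the optimal sample size and reduces the learning time below $|X|$. Section 4 discusses the results and the origin of the techniques, and Section 5 concludes. Longer proofs are collected in the Appendix.

## 2 Sparse Full-Span Log-Linear Model

We write $\langle g\rangle_p=\sum_xp(x)g(x)$ and $\|g\|_p=\langle g^2\rangle_p^{1/2}$. An index $y$ is identified with the set $\{i:y_i=1\}\subseteq\{0,\dots,n-1\}$. Addition modulo 2 is denoted by $\oplus$, so that $\Phi_y\Phi_z=\Phi_{y\oplus z}$. For a function $g=\sum_yg_y\Phi_y$ we put

$$
|g|_0=\#\{y:g_y\ne0\},\qquad |g|_1=\sum_y|g_y|,\qquad |g|_\infty=\max_y|g_y|.
$$

The training data are $N$ independent samples from $p_\theta$, with empirical distribution $p_d$. The *dual parameters* are $\bar\theta_y=\langle\Phi_y\rangle_{p_\theta}$, and $\bar d_y=\langle\Phi_y\rangle_{p_d}$. Time is counted in operations on real numbers.

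### 2.1 Model Distribution

Let $\lambda\ge1$, let $k\ge2$ be an integer, and let $0<\alpha\le1$. We denote by $\mathcal M(\lambda,k,\alpha)$ the set of $\theta$ with the following properties:

- The width of $\theta$ is at most $\lambda$.
- Each variable belongs to at most $k$ interactions.
- Each interaction satisfies $|\theta_y|\ge\alpha$.

Nothing is assumed about the orders of the interactions or about how they overlap. A variable with $2^m$ values and the Walsh–Hadamard local basis is equivalent to $m$ binary variables, so that case is also covered.

### 2.2 Stability of the Basis Functions

The functions $\Phi_y$ are orthonormal under the uniform distribution. Under $p_\theta$ their Gram matrix can have eigenvalues exponentially small in $n$. The following theorem shows that any $s$ of them are nevertheless only polynomially ill-conditioned. Throughout the paper,

$$\kappa=\lceil16\lambda\rceil .$$

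**Theorem 1.** *Let $\lambda>0$ and $p(x)\propto\exp\sum_e\psi_e(x)$. Here $e$ ranges over nonempty sets of variables, $\psi_e$ depends only on the variables in $e$, and $\sum_{e\ni i}\max_x|\psi_e(x)|\le\lambda$ for every $i$. Then every function $g$ with $|g|_0\le s$ satisfies*

$$
\langle g^2\rangle_p\ \ge\ s^{-\kappa}\,|g|_\infty^2.\tag{2}
$$

*In particular, Eq.(2) holds for $p=p_\theta$ whenever $\theta$ has width at most $\lambda$.*

See the Appendix for the proof. It represents $p$ as a mixture in which a random set of variables is frozen and the others are uniform. The frozen set is then thawed in $\kappa$ steps, each of which loses a factor of at most $s$.

The exponent must grow linearly in $\lambda$. To see this, write $\sigma_i=(-1)^{x_i}$ and take $l_\theta=\lambda\sum_{i<m}\sigma_i$ and $g=\prod_{i<m}(1-\sigma_i)$. Then $s=2^m$, $|g|_\infty=1$, and $\langle g^2\rangle_{p_\theta}\le s^{2-2\lambda/\ln2}$.

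The Fisher information matrix of Eq.(1) is the covariance matrix of $\{\Phi_y\}_{y\neq0}$. Applying Eq.(2) to $g-\langle g\rangle_{p_\theta}$ shows that each of its $s\times s$ principal submatrices has smallest eigenvalue at least $(s+1)^{-\kappa-1}$. Integration gives the following statement, which is also proved in the Appendix.

**Corollary 1.** *Let $\theta$ have width at most $\lambda$. Let $\theta'$ differ from $\theta$ in at most $s$ components, and let $\Delta=\max_y|\theta'_y-\theta_y|$. Then*

$$
KL(p_\theta\|p_{\theta'})\ge\frac{\min(\Delta,1/s)^2}{15\,(s+1)^{\kappa}}.
$$

Thus, if the true model is sparse, any learner that returns a sparse model with sufficiently small KL-divergence has also found the parameters.

### 2.3 Learning Algorithm

Let $Y\subseteq X$ be a known set that contains $0$ and all interactions. The full-span case is $Y=X$. For a variable $i$, put

$$
Y_i=\{y\in Y:y_i=1\},\qquad f_i=\sum_{y\in Y_i}\theta_y\Phi_y .
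$$

Algorithm 1 learns each $f_i$ in two stages. The first stage greedily builds a function $u$ close to $f_i$ in mean square. The second stage extracts the indexes of $f_i$ from $u$. The constants are

$$
\eta=\frac{\alpha^2}{1024\,\lambda e^{4\lambda}k^{\kappa+3\lambda}},\qquad J=\left\lceil\frac{8\lambda e^\lambda}{\eta}\right\rceil,\qquad \tau=\frac{\alpha}{4}k^{-\kappa/2}.\tag{3}
$$

The scores $c_y(u)$, the word "occupied" and the procedure FindIndex are defined in the subsections below.

**Algorithm 1** (Learning algorithm). For each $i$ with $Y_i\neq\emptyset$, do the following.

1. Set $u\leftarrow0$.
2. For $t=0,\dots,J-1$:
   - (a) Find $y\in Y_i$ with $|c_y(u)|\ge\max_{z\in Y_i}|c_z(u)|-\eta$.
   - (b) Set $u\leftarrow u+\frac2{t+2}\big(\lambda\,\mathrm{sgn}(c_y(u))\,\Phi_y-u\big)$.
3. Set $K\leftarrow\emptyset$. While $X$ is occupied, add to $K$ the index returned by FindIndex.
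4. Let $\hat f_i$ minimize $\|u-\hat f_i\|_{p_d}$ over the span of $\{\Phi_y\}_{y\in K}$.

Return $\hat\theta$, where $\hat\theta_y$ is the coefficient of $\Phi_y$ in $\hat f_i$ for the smallest $i\in y$.

We say that the training data are *$\zeta$-accurate* if

$$
|\bar d_{y\oplus z}-\bar\theta_{y\oplus z}|\le\zeta\quad(y,z\in Y),\qquad |\langle\Phi_ye^{-f_i}\rangle_{p_d}|\le e^\lambda\zeta\quad(0\le i<n,\ y\in Y_i).
$$

The function $p_\theta e^{-f_i}$ does not depend on $x_i$, so $\langle\Phi_ye^{-f_i}\rangle_{p_\theta}=0$ for $y\in Y_i$. By Hoeffding's inequality, each of the at most $2n|Y|^2$ conditions fails with probability at most $2e^{-N\zeta^2/2}$. Hence the data are $\zeta$-accurate with probability at least $1-\delta$ if

$$
N\ge2\zeta^{-2}\ln(4n|Y|^2/\delta).\tag{4}
$$

For $\zeta$-accurate data and any $g$ with indexes in $Y$, expanding $g^2$ gives

$$
\big|\,\|g\|_{p_d}^2-\|g\|_{p_\theta}^2\big|\le\zeta\,|g|_1^2.\tag{5}
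$$

In the rest of Section 2.3 we assume that the data are $\eta$-accurate.

#### 2.3.1 Cost Function

The first stage uses the interaction screening cost of Vuffray et al. (2016, 2020) and its negative gradient:

$$
S(u)=\langle e^{-u}\rangle_{p_d},\qquad c_y(u)=\langle\Phi_ye^{-u}\rangle_{p_d}.
$$

Step 2 is the method of Frank and Wolfe (1956) on the set $\mathcal B_i$ of functions $u$ with indexes in $Y_i$ and $|u|_1\le\lambda$. At its end,

$$
\|u-f_i\|_{p_\theta}^2\le12\lambda e^{2\lambda}\eta\qquad\text{(derived in the Appendix).}\tag{6}
$$

Equation (6) alone does not justify thresholding the coefficients of $u$. For example, let $\sigma_1,\dots,\sigma_m$ be independent with a fixed mean $\rho>0$. The functions $\sigma_0$ and $\sigma_0(\sigma_1+\dots+\sigma_m)/(m\rho)$ are at distance $O(m^{-1/2})$, yet they have no index in common. Nor can we usefully apply Theorem 1 to $u-f_i$, because $u$ may have $J$ terms. The second stage is arranged so that Theorem 1 is applied only to functions with at most $k$ terms.

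#### 2.3.2 Testing a Subcube of Indexes

A *subcube of depth $r$* is a set $C\subseteq X$ obtained by fixing $r$ components of the index. Let $\Pi_Cg=\sum_{y\in C}g_y\Phi_y$ and $R=\lfloor\log_2k\rfloor+1$. The Appendix derives the following two inequalities:

$$
\|\Pi_C(u-f_i)\|_{p_d}\le\tau/2\qquad\text{if $C$ has depth at most $R$},\tag{7}
$$

$$
\|g\|_{p_d}\ge(2\tau/\alpha)\,|g|_\infty\qquad\text{if $g$ has at most $k$ terms, with indexes in $Y$}.\tag{8}
$$

Let $K_*$ be the index set of $f_i$, and let $K\subseteq K_*$ be the set of indexes found so far. We call $C$ *occupied* if

$$
D(C)=\min_b\Big\|\Pi_Cu-\sum_{y\in K}b_y\Phi_y\Big\|_{p_d}>\tau .
$$

Computing $D(C)$ is a least-squares problem with $N$ rows and at most $k$ unknowns.

Let $C$ have depth at most $R$. If $C$ contains no element of $K_*\setminus K$, then $\Pi_Cf_i$ lies in the span of $\{\Phi_y\}_{y\in K}$, and $D(C)\le\tau/2$ by Eq.(7). Otherwise, for every $b$, the function $\Pi_Cf_i-\sum_{y\in K}b_y\Phi_y$ has indexes in $K_*$ and a coefficient of magnitude at least $\alpha$. Then $D(C)\ge2\tau-\tau/2$ by Eqs.(7) and (8). Therefore,

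$$
C\text{ is occupied}\iff C\cap(K_*\setminus K)\ne\emptyset.\tag{9}
$$

Since $b$ is refitted in every test, errors do not accumulate as $K$ grows.

#### 2.3.3 Finding an Index

**Algorithm 2** (FindIndex). Start with a first-in first-out queue containing $X$, and repeat the following.

1. Remove the first subcube $C$ from the queue.
2. For each component $j$ not fixed in $C$, test $C\cap\{y_j=0\}$ and $C\cap\{y_j=1\}$.
3. If both halves are occupied for some $j$, choose one such $j$ and append its two halves to the queue. Otherwise, return the $y\in C$ that lies in the occupied half for every $j$.

The subcubes of a given depth that enter the queue are disjoint and occupied. If all those of depth less than $R$ were split, there would be $2^R>k$ of depth $R$, contrary to Eq.(9). Hence the procedure stops at a depth less than $R$, and all its tests are covered by Eq.(9).

In the last subcube, the elements of $K_*\setminus K$ agree in every component. There is therefore exactly one of them, and it is the returned index. The procedure uses at most $4kn$ tests.

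### 2.4 Recovery of the True Parameters

**Theorem 2.** *Let $\theta\in\mathcal M(\lambda,k,\alpha)$ have all its interactions in $Y$, and let*

$$
N\ge2\eta^{-2}\ln(4n|Y|^2/\delta),\qquad\text{where }\ \eta^{-2}=k^{O(\lambda)}\alpha^{-4}.
$$

*With probability at least $1-\delta$, the output $\hat\theta$ of Algorithm 1 has exactly the same interactions as $\theta$, and $\max_y|\hat\theta_y-\theta_y|\le\alpha/4$. The time is $|Y|\cdot\mathrm{poly}(n,N)$. For $Y=X$, the algorithm can be run in time*

$$
k^{O(\lambda)}\alpha^{-2}\,|X|\log^2|X|+\mathrm{poly}(n,N).
$$

The Appendix completes the proof. For fixed $\delta$, the sample size is $k^{O(\lambda)}n/\alpha^4$ in the full-span case. If the order is known to be at most $\ell$, it is $k^{O(\lambda)}\alpha^{-4}\,\ell\log n$, which is linear in $\ell$. Since $\alpha$ may be replaced by any smaller number, the parameters can be estimated to any accuracy at polynomial cost.

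## 3 Sample Size and Learning Time

In this section $Y=X$.

### 3.1 Optimal Sample Size

Let $N_*$ be the smallest $N$ for which some estimator, with unlimited computation, finds the set of interactions with probability at least $2/3$ for every $\theta\in\mathcal M(\lambda,k,\alpha)$.

**Theorem 3.** *Let $\lambda\ge2$, $\alpha\le1/(2k)$ and $n\ge\max(10,2\log_2k)$. Then*

$$
k^{\lambda/5}\,\frac{n}{18\alpha^2}\ \le\ N_*\ \le\ k^{O(\lambda)}\,\frac n{\alpha^2}.
$$

See the Appendix for the proof. The restriction on $\alpha$ is mild, because a variable that has $k$ interactions forces $\alpha\le\lambda/k$.

For pairwise models, the width enters the sample size through a factor $e^{\Theta(\lambda)}$ (Santhanam and Wainwright, 2012; Klivans and Meka, 2017). Theorem 3 shows that allowing every order changes the base of this factor from a constant to $k$.

### 3.2 Learning without the Full Table

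Only Step 2(a) of Algorithm 1 takes time proportional to $|X|$. It asks for a large dual parameter of the distribution proportional to $p_de^{-u}$. This search can be accelerated because a model of bounded width has few large dual parameters.

**Theorem 4.** *Let $\theta$ have width at most $\lambda$, let $n\ge2$, and let $0<\zeta\le1/2$. Then*

$$
\#\{y:|\bar\theta_y|\ge\zeta\}\le\zeta^{-C_\lambda\ln n},
$$

*where $C_\lambda$ is an explicit constant that depends only on $\lambda$.*

Using Theorem 4, we isolate one large dual parameter by adding samples modulo 2 and applying a random linear hash. What remains is a noisy parity problem, for which we use the following result.

**Fact** (Blum et al., 2003). *Let $z\in\{0,1\}^m$ be unknown. An example consists of a uniform $x\in\{0,1\}^m$ and the bit $\sum_jx_jz_j\bmod2$, flipped independently with probability $(1-\beta)/2$. Given $0<\beta_0\le\beta$ and positive integers $a,b$ with $ab\ge m$, one can find $z$ with probability at least $1/2$ using $\mathrm{poly}(m,2^b,\beta_0^{-2^a})$ independent examples and time.*

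**Theorem 5.** *Fix $\lambda$ and $c$, and let $\theta\in\mathcal M(\lambda,k,\alpha)$ with $k\le n^c$ and $\alpha\ge n^{-c}$. For every integer $L$ with $2\le L\le\sqrt n$, a randomized version of Algorithm 1 uses*

$$
N=O(n\,\eta^{-2L})\ \text{ samples}\qquad\text{and}\qquad 2^{O(n/\log L)}\ \text{ time}.
$$

*With probability at least $0.9$, it finds exactly the interactions of $\theta$ and estimates each within $\alpha/4$. The implied constants depend only on $\lambda$ and $c$.*

Theorems 4 and 5 are proved in the Appendix. Table 1 lists three choices of $L$.

**Table 1:** Sample size and time for fixed $\lambda$

| Bound on $k$ and $1/\alpha$ | $L$ | Samples | Time |
|---|---|---|---|
| polynomial in $n$ | a constant depending on $\epsilon$ | $\mathrm{poly}(n)$ | $2^{\epsilon n}$ |
| constant | $\lceil\ln n\rceil$ | $\mathrm{poly}(n)$ | $2^{O(n/\log\log n)}$ |
| polynomial in $n$ | $\lfloor\sqrt n\rfloor$ | $2^{O(\sqrt n\log n)}$ | $2^{O(n/\log n)}$ |

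A noisy parity example is a sample from an FSLL model with a single interaction (see Klivans and Meka, 2017, Appendix A). Up to constants in the exponents, the times in the last two rows match the best known for that special case, with polynomially many samples (Lyubashevsky, 2005) and with unlimited samples (Blum et al., 2003). A time of $2^{o(n/\log n)}$ in Theorem 5 would therefore improve the best algorithm for learning parity with noise.

## 4 Discussion

The results divide the price of high order into two parts. Statistically, the price is the length of an index, $\ln|Y|$, multiplied by a factor that does not involve the order. Computationally, a sparse model of bounded width can be learned within the time bounds currently known for one interaction.

The gain over earlier bounds occurs when $\ell$ is much larger than $\log k$. In a hierarchical model, where every subset of an interaction is again an interaction, $k\ge2^{\ell-1}$ and nothing is gained. The FSLL model imposes no hierarchy, and a term of order $n$ may appear without any of its subsets.

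Several ingredients come from earlier work.

- The mixture in the proof of Theorem 1 is a form of the coupling of Edwards and Sokal (1988). Zhang and De Sa (2019) use Poisson variables of the same kind for sampling. The induction in Lemma 1 is in the spirit of the switching lemma of Håstad (1986).
- Inequalities that replace dimension by sparsity were developed for population recovery under independent noise (Wigderson and Yehudayoff, 2012; Lovett and Zhang, 2015). De et al. (2016) obtained a polynomial bound there. Theorem 1 is a counterpart for dependent variables, and its proof is different.
- Testing subcubes of indexes goes back to Kushilevitz and Mansour (1993). Isolating one of $k$ strings by fixing $\log_2k$ components is a classical device, used also by Wigderson and Yehudayoff.
- The proof of Theorem 5 uses sums of samples as in Lyubashevsky (2005) and a random projection as in Feldman et al. (2009). Kalai et al. (2008) learn parities agnostically under any distribution in time $2^{O(n/\log n)}$, but their predictor is not a parity and does not supply an index. Theorem 4 is what allows us to obtain the index.

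The results also have limitations. The constants in Eq.(3) are far too pessimistic for practical use, and we report no experiments. Unlike the algorithm of Takabatake and Akaho, Algorithm 1 must be given bounds on $\lambda$, $k$ and $\alpha$. We make no claim that their algorithm has the same guarantees.

## 5 Conclusion and Extension

For sparse FSLL models of bounded width, we have proved the following:

- Any $s$ basis functions have condition number $s^{O(\lambda)}$ under the model distribution, whatever their orders.
- The sample size needed to identify all interactions is $k^{\Theta(\lambda)}n/\alpha^2$.
- For fixed width and polynomially bounded $k$ and $1/\alpha$, the interactions can be identified from polynomially many samples in time $|X|^\epsilon$.

Two extensions remain open:

- Removing the lower bound $\alpha$ from the efficient algorithm when only parameter estimation is required. The proof of Theorem 3 does this by exhaustive search.
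- Proving Theorem 1 under the weaker assumption that flipping one variable changes $\ln p$ by at most $2\lambda$.

## Appendix

### Proof of Theorem 1

Let $w_e\ge0$ be given for each nonempty set $e$ of variables. Draw independent Poisson numbers $m_e$ with means $w_e$, and let $\omega$ be the list that contains $m_e$ copies of each $e$. The members of $\omega$ are called *bonds*, and different copies count as different bonds. We call $\omega$ a *Poisson list of rate at most $r$* if $\sum_{e\ni i}w_e\le r$ for every $i$. The union of the bonds in a list $A$ is written $\cup A$.

A *cover function with $s$ terms* is a function of a set $U$ of variables of the form

$$
h(U)=\sum_{j=1}^sa_j\,1[T_j\subseteq U].
$$

The sets $T_j$ may be empty or repeated, and the $a_j$ may be zero.

**Lemma 1.** *Let $h$ be a cover function with $s$ terms, and let $A$ be a Poisson list of rate at most $1/8$. Then $E[h(\cup A)^2]\ge h(\emptyset)^2/s$.*

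*Proof.* Draw a Poisson list $\omega$ with twice the means of $A$, and keep each bond independently with probability $1/2$. The kept bonds have the law of $A$. Given $\omega$, we may thus regard $A$ as a uniform point of the cube $\{0,1\}^\omega$.

For a set $T$, let $\nu_T(\omega)$ be the number of nonzero Walsh coefficients of the function $F_{T,\omega}(A)=1[T\subseteq\cup A]$ on this cube. We claim that

$$
E[\nu_T(\omega)]\le1\quad\text{for every $T$ and every Poisson list $\omega$ of rate at most }1/4.\tag{10}
$$

We use induction on $|T|$. If $T=\emptyset$, the function is the constant 1, and $\nu_T=1$.

Otherwise, choose $i\in T$. Split $\omega$ into the list $\omega_1$ of bonds containing $i$ and the remaining list $\omega_2$. These lists are independent, and $\omega_2$ has rate at most $1/4$. The length $m$ of $\omega_1$ is Poisson with some mean $r\le1/4$. Since $i$ can be covered only by a bond of $\omega_1$,

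$$
F_{T,\omega}(A_1,A_2)=\sum_{\emptyset\ne B\subseteq\omega_1}1[A_1=B]\;F_{T\setminus\cup B,\;\omega_2}(A_2).
$$

Each function $1[A_1=B]$ has $2^m$ Walsh terms. Hence

$$
\nu_T(\omega)\le2^m\sum_{\emptyset\ne B\subseteq\omega_1}\nu_{T\setminus\cup B}(\omega_2).
$$

Every set $T\setminus\cup B$ is smaller than $T$, so the induction hypothesis gives $E[\nu_T(\omega)\mid\omega_1]\le2^m(2^m-1)$. Therefore

$$
E[\nu_T(\omega)]\le E[4^m-2^m]=e^{3r}-e^r\le e^{3/4}-e^{1/4}<1,
$$

which proves Eq.(10).

Now let $\nu(\omega)$ be the number of nonzero Walsh coefficients of $A\mapsto h(\cup A)$. Then $\nu\le\sum_j\nu_{T_j}$, so $E[\nu]\le s$. The value of this function at $A=\emptyset$ is $h(\emptyset)$, and its magnitude is at most the sum of the magnitudes of the coefficients. The Cauchy–Schwarz inequality and Parseval's identity give

$$
|h(\emptyset)|\le\nu(\omega)^{1/2}\,E[h(\cup A)^2\mid\omega]^{1/2}.
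$$

Taking the expectation over $\omega$ and applying Cauchy–Schwarz again, we obtain $h(\emptyset)^2\le s\,E[h(\cup A)^2]$. ∎

We now prove the theorem. Multiplying $g$ by a basis function permutes its coefficients and leaves $g^2$ unchanged. It therefore suffices to show $\langle g^2\rangle_p\ge s^{-\kappa}g_0^2$.

Put $w_e(x)=\psi_e(x)+\max_{x'}|\psi_e(x')|$. Then $w_e(x)\ge0$ and $\sum_{e\ni i}w_e(x)\le2\lambda$. Define a joint distribution of $x$ and nonnegative integers $m=(m_e)$ by

$$
P(x,m)\propto\prod_e\frac{w_e(x)^{m_e}}{m_e!}\qquad(0^0=1).\tag{11}
$$

Let $U$ be the union of the sets $e$ with $m_e>0$. Equation (11) has three properties:

1. Summing over $m$ gives $\exp\sum_ew_e(x)$, so the marginal distribution of $x$ is $p$.
2. Given $x$, the numbers $m_e$ form a Poisson list of rate at most $2\lambda$.
3. Given $m$, the right side depends only on $x_U=(x_i)_{i\in U}$. Hence, given $m$ and $x_U$, the other variables are independent and uniform.

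By property 3,

$$
E[g(x)\mid m,x_U]=h_x(U),\qquad\text{where }\ h_x(U)=\sum_yg_y\Phi_y(x)\,1[y\subseteq U].
$$

By property 1 and Jensen's inequality, $\langle g^2\rangle_p\ge E[h_x(U)^2]$.

Fix $x$. Then $h_x$ is a cover function with $s$ terms, and $h_x(\emptyset)=g_0$. By property 2, $U$ has the law of $U_1\cup\dots\cup U_\kappa$, where the $U_j$ are the unions of independent Poisson lists with means $w_e(x)/\kappa$. These lists have rate at most $2\lambda/\kappa\le1/8$.

For a fixed set $U'$, the function $U''\mapsto h_x(U'\cup U'')$ is again a cover function with $s$ terms. Applying Lemma 1 conditionally on $U_1,\dots,U_{j-1}$ gives

$$
E[h_x(U_1\cup\dots\cup U_j)^2\mid x]\ge s^{-1}E[h_x(U_1\cup\dots\cup U_{j-1})^2\mid x].
$$

Using this for $j=\kappa,\dots,1$, we obtain $E[h_x(U)^2\mid x]\ge s^{-\kappa}g_0^2$. Averaging over $x$ proves Eq.(2). For $p_\theta$, take $\psi_y=\theta_y\Phi_y$. Q.E.D.

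### Proof of Corollary 1

Assume $\Delta>0$. Let $g=l_{\theta'}-l_\theta$, let $p_t\propto p_\theta e^{tg}$, and let $\varphi(t)=KL(p_\theta\|p_t)$. Then $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=\mathrm{Var}_{p_t}(g)\ge0$.

For $0\le t\le t_0=\min(1,1/(s\Delta))$ we have $|tg|\le1$ everywhere, so $p_t\ge e^{-2}p_\theta$. Theorem 1, applied to $g-\langle g\rangle_{p_t}$, gives $\varphi''(t)\ge e^{-2}(s+1)^{-\kappa}\Delta^2$. Hence

$$
\varphi(1)\ge\varphi(t_0)\ge\frac{t_0^2\Delta^2}{2e^2(s+1)^\kappa},
$$

and $2e^2<15$. Q.E.D.

### Derivation of Eq.(6)

The first half is the standard analysis of the Frank–Wolfe method with inexact steps (Jaggi, 2013). Write $f=f_i$, and note that $f\in\mathcal B_i$. Let $u^t\in\mathcal B_i$ be the function before iteration $t$, and let $y$ be the index chosen in that iteration. Put $v=\lambda\,\mathrm{sgn}(c_y(u^t))\Phi_y$ and $\gamma=2/(t+2)$. Let $S'$ denote the derivative of $S$ at $u^t$.

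By the choice of $y$ and the convexity of $S$,

$$
S'(v)=-\lambda|c_y(u^t)|\le S'(f)+\lambda\eta,\qquad S'(f-u^t)\le S(f)-S(u^t).
$$

Functions in $\mathcal B_i$ are bounded by $\lambda$, so on $\mathcal B_i$ the second derivative of $S$ in the direction $v-u^t$ is at most $\Gamma=4\lambda^2e^\lambda$. Thus $\epsilon_t=S(u^t)-S(f)-\lambda\eta$ satisfies

$$
\epsilon_{t+1}\le(1-\gamma)\epsilon_t+\gamma^2\Gamma/2 .
$$

We have $\epsilon_1\le\Gamma/2$, and induction gives $\epsilon_t\le2\Gamma/(t+2)$ for $t\ge1$. By the choice of $J$, the final $u$ satisfies $S(u)-S(f)\le2\lambda\eta$.

Next, for $\zeta$-accurate data and any $u\in\mathcal B_i$, Taylor's theorem gives

$$
\begin{aligned}
S(u)-S(f)&\ge-\langle(u-f)e^{-f}\rangle_{p_d}+\tfrac12e^{-\lambda}\|u-f\|_{p_d}^2\\
&\ge-e^\lambda\zeta\,|u-f|_1+\tfrac12e^{-\lambda}\|u-f\|_{p_d}^2 .
\end{aligned}\tag{12}
$$

With $\zeta=\eta$ and $|u-f|_1\le2\lambda$, the final $u$ therefore satisfies $\|u-f\|_{p_d}^2\le8\lambda e^{2\lambda}\eta$. Passing to $p_\theta$ by Eq.(5) adds at most $4\lambda^2\eta\le4\lambda e^{2\lambda}\eta$.

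### Derivation of Eqs.(7) and (8)

Let $g^{(j)}$ be $g$ evaluated with $x_j$ flipped. A flip changes $p_\theta$ by a factor of at most $e^{2\lambda}$, so $\|g^{(j)}\|_{p_\theta}\le e^\lambda\|g\|_{p_\theta}$. Moreover,

$$
\Pi_{\{y_j=b\}}\,g=\tfrac12\big(g+(-1)^bg^{(j)}\big).
$$

Hence $\|\Pi_Cg\|_{p_\theta}\le e^{\lambda R}\|g\|_{p_\theta}$ when $C$ has depth at most $R$. We also have $e^{2\lambda R}\le e^{2\lambda}k^{3\lambda}$ and $|\Pi_C(u-f_i)|_1\le2\lambda$. Equations (3), (5) and (6) now give

$$
\|\Pi_C(u-f_i)\|_{p_d}^2\le12\lambda e^{4\lambda}k^{3\lambda}\eta+4\lambda^2\eta\le16\lambda e^{4\lambda}k^{3\lambda}\eta=\tau^2/4 ,
$$

which is Eq.(7).

For Eq.(8), we use Theorem 1, Eq.(5) and $|g|_1\le k|g|_\infty$:

$$
\|g\|_{p_d}^2\ge(k^{-\kappa}-\eta k^2)\,|g|_\infty^2\ge\tfrac14k^{-\kappa}|g|_\infty^2=(2\tau/\alpha)^2|g|_\infty^2 .
$$

### Proof of Theorem 2

By Eq.(4), the data are $\eta$-accurate with probability at least $1-\delta$. Assume that they are. By Sections 2.3.2 and 2.3.3, each call of FindIndex adds a new element of $K_*$, and Step 3 stops exactly when $K=K_*$.

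Then $f_i$ lies in the span used in Step 4. Hence $\hat f_i-f_i$ is the orthogonal projection of $u-f_i$ onto this span with respect to $p_d$. Its norm is at most $\tau/2$ by Eq.(7) with $C=X$, and Eq.(8) gives $|\hat f_i-f_i|_\infty\le\alpha/4$. In particular, $\hat f_i$ and $f_i$ have the same indexes.

Since $J\le N$ and $k\le N$, all steps other than 2(a) take $\mathrm{poly}(n,N)$ time in total. Step 2(a) is executed at most $nJ$ times. It can be done by direct summation in time $O(nN|Y|)$. It can also be done, as in Takabatake and Akaho (2022), by one Walsh–Hadamard transform of the table $p_de^{-u}$ in time $O(|X|\log|X|)$. Q.E.D.

### Proof of Theorem 3

**Upper bound.** Suppose that the data are $\zeta$-accurate with $\zeta\le\frac12(2k)^{-\kappa-2}$. Let $u$ minimize $S$ over the compact set $\{u\in\mathcal B_i:|u|_0\le k\}$, and put $g=u-f_i$. Then $|g|_0\le2k$ and $S(u)\le S(f_i)$. Theorem 1 and Eqs.(5) and (12) give

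$$
\tfrac14e^{-\lambda}(2k)^{-\kappa}|g|_\infty^2\le\tfrac12e^{-\lambda}\|g\|_{p_d}^2\le2ke^\lambda\zeta\,|g|_\infty .
$$

Hence $|g|_\infty\le4e^{2\lambda}(2k)^{\kappa+1}\zeta$. This bound does not use $\alpha$.

For $\zeta=\alpha/(16e^{2\lambda}(2k)^{\kappa+2})$ the error is less than $\alpha/2$, so thresholding at $\alpha/2$ finds the interactions. By Eq.(4), $k^{O(\lambda)}n/\alpha^2$ samples suffice.

**Lower bound.** Let $m=\lfloor\log_2k\rfloor\ge1$ and $\beta=2^m\alpha\le1/2$. For each nonempty $z\subseteq\{m,\dots,n-1\}$, let $p_z\propto e^{l_z}$, where

$$
l_z=\frac\lambda2\sum_{i<m}\sigma_i+\alpha\,\Phi_z\prod_{i<m}(1-\sigma_i).
$$

Each variable has at most $2^m\le k$ interactions, each of magnitude at least $\alpha$, and the width is at most $\lambda/2+\beta\le\lambda$. These $2^{n-m}-1$ models thus belong to $\mathcal M(\lambda,k,\alpha)$. They have different sets of interactions and the same normalizing constant.

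Let $G$ be the event $\sigma_0=\dots=\sigma_{m-1}=-1$. The second term of $l_z$ equals $\beta\Phi_z1_G$. Comparing $G$ with the event $\sigma_0=\dots=\sigma_{m-1}=1$ gives $p_z(G)\le e^{-\lambda m}\cosh\beta$. Under $p_z$ conditioned on $G$, the mean of $\Phi_z$ is $\tanh\beta$, and the mean of $\Phi_{z'}$ is zero for every other index $z'$ of the family. Therefore

$$
KL(p_z\|p_{z'})=p_z(G)\,\beta\tanh\beta\le e^{-\lambda m}\beta\sinh\beta\le2\alpha^2(4e^{-\lambda})^m\le2\alpha^2k^{-\lambda/5}.
$$

The last step uses $4e^{-\lambda}\le e^{-0.3\lambda}$ for $\lambda\ge2$, and $m\ge\frac12\log_2k$.

By Fano's inequality, an estimator with error probability at most $1/3$ must satisfy

$$
2N\alpha^2k^{-\lambda/5}\ge\tfrac23\ln(2^{n-m}-1)-\ln2\ge\Big(\frac n3-\frac53\Big)\ln2\ge\frac n6\ln2 .
$$

Here we used $m\le n/2$ and $n\ge10$. Since $(\ln2)/12>1/18$, the bound follows. Q.E.D.

### Proof of Theorem 4

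We regard $X$ as a vector space over the field of two elements. Use Eq.(11) with $\psi_y=\theta_y\Phi_y$. Then $w_y(x)$ equals $2|\theta_y|$ if $\Phi_y(x)=\mathrm{sgn}\,\theta_y$, and equals $0$ otherwise. Given $m$, the point $x$ is therefore uniform on the affine subspace defined by the equations $\Phi_y(x)=\mathrm{sgn}\,\theta_y$ for $m_y>0$. On that subspace, $\Phi_z$ has mean zero unless $z$ is in the span of $\{y:m_y>0\}$.

Given $x$, the events $m_y>0$ are independent, with probabilities at most $\pi_y=1-e^{-2|\theta_y|}$. Let $V$ be the span of a random set that contains each $y$ independently with probability $\pi_y$. By monotonicity of the span,

$$
|\bar\theta_z|\le P(z\in V).\tag{13}
$$

Let $W$ be a fixed subspace of dimension $w$. Choose a set $I$ of $w$ coordinates such that the restriction to $I$ is injective on $W$. Let $Q$ be the dimension of the restriction of $V$ to $I$. Then $\dim(W\cap V)\le Q$.

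Put $\varepsilon=e^{-2\lambda}$. The number $Q$ is at most the number of $i\in I$ that belong to some chosen $y$. Each $i$ belongs to none with probability at least $\varepsilon$, so $E[Q]\le(1-\varepsilon)w$.

Only indexes $y$ that meet $I$ affect $Q$, and their probabilities $\pi_y$ sum to at most $2\lambda w$. Each of them changes $Q$ by at most 1. Reveal their indicators $\xi_y$ one at a time. The increments of the conditional expectation of $Q$ have the form $b_y(\xi_y-\pi_y)$, where $|b_y|\le1$ and $b_y$ is determined by the earlier indicators. Since $e^t\le1+t+t^2$ for $|t|\le1$, we obtain for $0\le\gamma\le\gamma_0=\varepsilon/(4\lambda)<1$

$$
E\big[e^{\gamma\dim(W\cap V)}\big]\le\exp\big(\gamma(1-\varepsilon)w+2\lambda\gamma^2w\big)\le e^{\gamma(1-\varepsilon/2)w}.
$$

Let $W_j$ be the intersection of $j=\lceil(2/\varepsilon)\ln n\rceil$ independent copies of $V$. Iterating the last inequality gives

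$$
E\big[|W_j|^{\gamma_0}\big]\le E\big[e^{\gamma_0\dim W_j}\big]\le\exp\big(\gamma_0(1-\varepsilon/2)^jn\big)\le e .
$$

Let $\Lambda=\{y:|\bar\theta_y|\ge\zeta\}$. By Eq.(13), each element of $\Lambda$ lies in $W_j$ with probability at least $\zeta^j$. Hence

$$
\zeta^j|\Lambda|\le E\big[|\Lambda\cap W_j|\big]\le|\Lambda|^{1-\gamma_0}E\big[|W_j|^{\gamma_0}\big]\le e\,|\Lambda|^{1-\gamma_0}.
$$

Thus $|\Lambda|\le(e\zeta^{-j})^{1/\gamma_0}\le\zeta^{-(j+2)/\gamma_0}$, which has the required form. Q.E.D.

### Proof of Theorem 5

Put $\zeta=\eta^L$, and take $N$ from Eq.(4) with $\delta=0.05$. Assume that the data are $\zeta$-accurate. They are then also $\eta$-accurate. We have $\log(1/\eta)=O(\log n)$ and $\log N=O(\sqrt n\log n)$, so $\mathrm{poly}(n,N)$ is within the claimed time.

By the proof of Theorem 2, it suffices to perform Step 2(a) in time $2^{O(n/\log L)}$ with failure probability at most $0.05/(nJ)$. Fix the data, the variable $i$ and the current $u$. Let $y^*$ maximize $|c_y(u)|$ over $Y_i$. We produce a list of indexes in $Y_i$, which includes one arbitrary index, and select the best by evaluating $c_y(u)$ directly. If $|c_{y^*}(u)|<\eta$, every choice is valid. We therefore assume $|c_{y^*}(u)|\ge\eta$ and show how to put $y^*$ on the list.

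**Adding samples.** Let $q=p_de^{-u}/S(u)$. This is a distribution on the training data, so we can draw from it as often as we wish. Write $\bar q_y=\langle\Phi_y\rangle_q=c_y(u)/S(u)$. Since $e^{-\lambda}\le S(u)\le e^\lambda$, we have $|\bar q_{y^*}|\ge\eta e^{-\lambda}\ge\eta^2$.

Let $m$ be the smallest positive even integer with $(2\zeta)^m\le2^{-n}$. Then $m\le2+2n/(L\log_2(1/\eta))$, and therefore

$$
\beta:=\bar q_{y^*}^{\,m}\ \ge\ \beta_0:=\eta^{2m}\ \ge\ \eta^42^{-4n/L}=2^{-O(n/L)}.\tag{14}
$$

By Theorem 4, all but $M=\zeta^{-C_\lambda\ln n}$ indexes satisfy $|\bar d_y|\le2\zeta$. Hence $\sum_y\bar d_y^{\,m}\le M+1$.

The vector $(c_y(u))_{y\in X}$ is the convolution of $\bar d$ with the coefficient vector of $e^{-u}$. Since $|\cdot|_1$ is submultiplicative, $|e^{-u}|_1\le e^\lambda$. The triangle inequality for the $\ell_m$ norm gives

$$
\sum_y\bar q_y^{\,m}\le B:=e^{2\lambda m}(M+1),\qquad\log B=O(n/L+L\log^2n)=O(n/\log L).\tag{15}
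$$

Apply the Fact with $a=\lceil\frac12\log_2L\rceil$ and $b=\lceil n/a\rceil$. By Eq.(14), $\beta_0^{-2^a}=2^{O(n/\sqrt L)}$. The parity algorithm therefore uses at most $N_1=2^{O(n/\log L)}$ examples and time.

**Isolating one index.** Put $H=\lceil\log_2(8BN_1)\rceil$. One *trial* consists of the following steps:

1. Draw $v_1,\dots,v_H\in X$ independently and uniformly.
2. Generate $N_1$ independent points. Each is the sum modulo 2 of $m$ independent draws from $q$ and a uniform element of the span of $v_1,\dots,v_H$.
3. Run the parity algorithm on these points, with $x_i$ as the label and the other components as the input. Add its output to the list, with component $i$ set to 1.

Say that $y$ *survives* if $\Phi_y(v_j)=1$ for all $j$. Given $v_1,\dots,v_H$, the generated points have the distribution

$$
\mu(x)=2^{-n}\sum_{y\text{ survives}}\bar q_y^{\,m}\,\Phi_y(x).
$$

The index $y^*$ survives with probability $2^{-H}$. Given this event, each $y\notin\{0,y^*\}$ survives with probability $2^{-H}$, because $y$ and $y^*$ are linearly independent. By Eq.(15) and Markov's inequality, with conditional probability at least $1/2$, the sum of $\bar q_y^{\,m}$ over these other survivors is at most $2B2^{-H}$. In that case, $\mu$ is within total variation distance $B2^{-H}\le1/(8N_1)$ of

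$$
\mu_*(x)=2^{-n}\big(1+\beta\,\Phi_{y^*}(x)\big).
$$

Since $y_i^*=1$, a point drawn from $\mu_*$ is exactly an example of the kind described in the Fact, whose unknown vector is $y^*$ without component $i$. On $N_1$ points from $\mu$, the parity algorithm thus succeeds with probability at least $1/2-1/8$.

Consequently, one trial puts $y^*$ on the list with probability at least $2^{-H}\cdot\frac12\cdot\frac38\ge2^{-H-3}$. We run $\lceil2^{H+3}\ln(20nJ)\rceil$ independent trials. The failure probability is then at most $0.05/(nJ)$, and the time is $2^{O(n/\log L)}$. Since $nJ=\mathrm{poly}(n)$, the same time bound holds for the whole algorithm. Q.E.D.

## References

Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4):506–519.

Chandrasekaran, G. and Klivans, A. (2024). Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174.

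De, A., Saks, M., and Tang, S. (2016). Noisy population recovery in polynomial time. In *Proceedings of FOCS*. arXiv:1602.07616.

De Clercq, A., Moody, M., and de Mulatier, C. (2026). Modeling discrete data with high-order vector Potts models. arXiv:2606.03429.

Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38(6):2009–2012.

Feldman, V., Gopalan, P., Khot, S., and Ponnuswami, A. K. (2009). On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2):606–645.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110.

Gaitonde, J., Moitra, A., and Mossel, E. (2024). Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

Hamilton, L., Koehler, F., and Moitra, A. (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. In *Advances in Neural Information Processing Systems*. arXiv:1705.11107.

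Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. In *Proceedings of STOC*.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *Proceedings of ICML*.

Kalai, A. T., Mansour, Y., and Verbin, E. (2008). On agnostic boosting and parity learning. In *Proceedings of STOC*.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. In *Proceedings of FOCS*. arXiv:1706.06274.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348.

Lovett, S. and Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *Proceedings of STOC*.

Lyubashevsky, V. (2005). The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. In *Proceedings of APPROX-RANDOM*.

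Santhanam, N. P. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 58(7):4117–4134.

Takabatake, K. and Akaho, S. (2022). Full-span log-linear model and fast learning algorithm. arXiv:2202.08472.

Vuffray, M., Misra, S., and Lokhov, A. Y. (2020). Efficient learning of discrete graphical models. In *Advances in Neural Information Processing Systems*. arXiv:1902.00600.

Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. In *Advances in Neural Information Processing Systems*.

Wigderson, A. and Yehudayoff, A. (2012). Population recovery and partial identification. In *Proceedings of FOCS*.

Zhang, H., Kamath, G., Kulkarni, J., and Wu, Z. S. (2020). Privately learning Markov random fields. In *Proceedings of ICML*. arXiv:2002.09463.

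Zhang, R. and De Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. In *Advances in Neural Information Processing Systems*.
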